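\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\LOCAL}{\textsc{Local}}
\newcommand{\Trans}{\textsc{Transversal}}
\newcommand{\SC}{\textsc{SlackColor}}
\newcommand{\GS}{\textsc{GenerateSlack}}
\newcommand{\Ball}{\mathrm{Ball}}

\title{Near-Optimal Distributed Coloring at Brooks' Bound,\\ and below It for High Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic \LOCAL{} algorithm that, for $k\ge1$, colors an $n$-node graph of maximum degree $\Delta\ge(k\log n)^{101}$ with $\Delta+1-k$ colors whenever such a coloring exists. It takes $O(\log n\cdot\log^3(k\log n))$ rounds. Together with a known algorithm for low degrees, it $\Delta$-colors every $K_{\Delta+1}$-free graph with $\Delta\ge3$ in $O(\log n\cdot\log^3\log n)$ rounds. The previous bound was $\tilde O(\log^{5/3}n)$, and the known lower bound in terms of $n$ is $\Omega(\log n)$.

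With randomization, $O(\log\log n\cdot\log^3(k\log\log n))$ rounds suffice when $\Delta\ge(k\log\log n)^{101}$. The algorithms use unbounded messages and local computation.
\end{abstract}

\section{Introduction}

Brooks' theorem says that a graph of maximum degree $\Delta\ge3$ has a $\Delta$-coloring unless it contains $K_{\Delta+1}$. Finding one in the \LOCAL{} model has been a benchmark problem since the work of Panconesi and Srinivasan \cite{PS95}. Unlike with $\Delta+1$ colors, a partial solution may have no extension. Even on trees, the problem needs $\Omega(\log_\Delta n)$ deterministic rounds \cite{CKP19} and $\Omega(\log_\Delta\log n)$ randomized rounds \cite{BFH16}. These bounds are tight for constant $\Delta$. For general graphs, the best upper bounds are $\tilde O(\log^{5/3}n)$ and $\tilde O(\log^{5/3}\log n)$, respectively \cite{BBN26}.

The deterministic gap comes from high degree graphs, which are the easy ones for randomized algorithms. Halld\'orsson, Nolin and Tonoyan \cite{HNT21} color graphs with $\Delta\ge\log^{2+\Omega(1)}n$ with $\Delta+1$ colors in $O(\log^*n)$ rounds. Their algorithm has only a few steps: it generates slack, puts aside an independent transversal of the dense parts, and colors each dense part in a coordinated way. Later algorithms reach the same speed with fewer colors, at larger polylogarithmic degrees \cite{FHM23,FHJM26}. General derandomization turns all of these into $\tilde O(\log^2n)$-round algorithms \cite{GHK18,GG24}. We show that steps of this kind can be derandomized in nearly logarithmic time.

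\paragraph{Our results}
We handle any number of colors slightly below $\Delta+1$.

\begin{theorem}\label{thm:det}
Let $k\ge1$ and $\Delta\ge(k\log n)^{101}$. A deterministic \LOCAL{} algorithm finds a $(\Delta+1-k)$-coloring of every $(\Delta+1-k)$-colorable $n$-node graph of maximum degree $\Delta$ in $O(\log n\cdot\log^3(k\log n))$ rounds.
\end{theorem}

At the smallest degree allowed, the lower bound for trees is $\Omega(\log n/\log(k\log n))$. So over its range of degrees, the theorem is optimal up to a factor $O(\log^4(k\log n))$.

For $k=1$, smaller degrees are covered by Bourreau, Brandt and Nolin \cite{BBN25}, who $\Delta$-color $K_{\Delta+1}$-free graphs with $\Delta\ge3$ deterministically in $O(\log^4\Delta+\log^2\Delta\log n\log^*n)$ rounds. Using their algorithm when $\Delta<\log^{101}n$ determines the deterministic complexity of Brooks' theorem, as a function of $n$, up to a factor $O(\log^3\log n)$.

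\begin{corollary}\label{cor:brooks}
Every $K_{\Delta+1}$-free $n$-node graph of maximum degree $\Delta\ge3$ can be $\Delta$-colored deterministically in $O(\log n\cdot\log^3\log n)$ rounds of \LOCAL.
\end{corollary}

Each subroutine of the algorithm can be shattered, which gives an exponentially faster randomized version.

\begin{theorem}\label{thm:rand}
Let $k\ge1$ and $\Delta\ge(k\log\log n)^{101}$. A randomized \LOCAL{} algorithm finds a $(\Delta+1-k)$-coloring of every $(\Delta+1-k)$-colorable $n$-node graph of maximum degree $\Delta$ in $O(\log\log n\cdot\log^3(k\log\log n))$ rounds, w.h.p.
\end{theorem}

This is optimal in the same sense, up to a factor $O(\log^4(k\log\log n))$.

\paragraph{Our Techniques}
The main tool lets nodes pick random-looking samples deterministically, without first computing a clustering. We use it for independent transversals, for slack generation, and for coloring with slack. We then reduce $(\Delta+1-k)$-coloring to a constant number of calls to these three subroutines. Section~\ref{sec:tech} explains the ideas.

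\subsection{Related work}

Ghaffari, Hirvonen, Kuhn and Maus \cite{GHKM21} revived the study of distributed $\Delta$-coloring. Fischer, Halld\'orsson and Maus \cite{FHM23} gave the first $\mathrm{poly}(\log\log n)$-round randomized algorithm for all degrees. Both make room for a node by giving two of its neighbors the same color, and so do we. The bounds of \cite{BBN26} come from a reduction to maximal independent set and the algorithm of Ghaffari and Grunau \cite{GG24}. Our algorithm does not compute maximal independent sets. For $\Delta+1$ colors, the best published upper bounds are also those of \cite{GG24}, and Balliu et al.\ \cite{BBD26} recently proved a deterministic lower bound of $\Omega(\sqrt{\log n/\log\log n})$.

Molloy and Reed \cite{MR14} showed that, for large $\Delta$, colorability with at least about $\Delta-\sqrt\Delta$ colors is a local property. We borrow their idea of contracting the color classes of a dense set. Distributed algorithms for this range are due to Bamas and Esperet \cite{BE19} and to Flin, Halld\'orsson, Jakob and Maus \cite{FHJM26}. The latter takes $\mathrm{poly}(\log\log n)$ randomized rounds, and $O(\log^*n)$ rounds when $\Delta=\Omega(\log^{50}n)$. These works allow larger $k$ than we do. For $k\ge2$ and high degrees, the best deterministic bound we know of is the $\tilde O(\log^2n)$ obtained by derandomizing them.

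Our sampling tool has several ancestors. Fixing one random table for all inputs is the argument of \cite{CKP19}. Choosing among precomputed candidates appears in \cite{FHK16,MT20}. Removing a maximal family of disjoint bad configurations is a form of the deletion method \cite{JR04}. We combine these with ball carving \cite{AGLP89}, peeling \cite{BE10} and local rounding \cite{GK21,FGGKR23}. Coloring cliques from sampled colors is palette sparsification \cite{ACK19}. Slack was generated in batches, in a parallel model, in \cite{CDP21}.

\section{Preliminaries}

\subsection{The Model and Basic Notation}

In \LOCAL, the nodes of a graph $G=(V,E)$ exchange messages with their neighbors in synchronous rounds. Messages and computation are unbounded. Nodes have distinct $O(\log n)$-bit identifiers and know $k$, $\Delta$ and a polynomial bound on $n$.

We write $\Gamma(v)$ and $\Gamma[v]$ for the open and closed neighborhoods of $v$. A \emph{non-edge} is a pair of distinct non-adjacent nodes. The colors are $[c]=\{1,\dots,c\}$, where $c=\Delta+1-k$. Logarithms are binary.

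\textbf{Conventions.} The subroutines are stated for graphs whose components have at most $N$ nodes, with identifiers of $O(N)$ bits. Here $N>\Delta$, and $N$ exceeds a large absolute constant. Until Section~\ref{sec:ref}, $N$ is the known bound on $n$; graphs of bounded size are colored by brute force. We set
\[
\lambda=\lceil\log N\rceil,\quad \Lambda=k\lambda,\quad \eps=\Lambda^{-3},\quad \sigma=\eps^2/400,\quad \beta=\sigma^2/6,\quad s=\Delta/\Lambda^{95},
\]
and assume $\Delta\ge\Lambda^{100}$. Let $B$ be the set of the first $\lfloor\beta\Delta\rfloor$ colors. A round on any of our auxiliary graphs can be simulated in $O(1)$ rounds on $G$.

\subsection{Slack, Almost-Cliques, \& Transversals}

The \emph{palette} of a node is the set of colors it may still take. Its \emph{slack} in a subgraph being colored is its palette size minus its number of uncolored neighbors in that subgraph. Slack never decreases as nodes are colored. The \emph{savings} of a node set is its number of colored nodes minus the number of distinct colors on them.

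We need a variant of the almost-clique decomposition of \cite{HSS18,ACK19}. It is proved in Appendix~\ref{app:missing}.

\begin{lemma}\label{lem:acd}
In $O(1)$ rounds, $V$ can be partitioned into a set $V_0$ and \emph{almost-cliques} $A$ such that:
\begin{enumerate}
\item $(1-\eps)\Delta\le|A|\le(1+5\eps)\Delta$.
\item Every node of $A$ has at least $(1-7\eps)\Delta$ neighbors in $A$, and all but $3\eps\Delta$ of them have at least $(1-2\eps)\Delta$.
\item Every node outside $A$ has at most $(1-4\eps)\Delta$ neighbors in $A$.
\item The neighborhood of each $y\in V_0$ spans at most $\binom\Delta2-\eps^2\Delta^2/4$ edges.
\end{enumerate}
\end{lemma}

Our three subroutines are deterministic counterparts of procedures in \cite{HNT21}, and we keep their names. They are proved in Section~\ref{sec:sub}.

In the first, the nodes of a graph are called \emph{items}, and each is owned by an \emph{agent}. Two agents are neighbors if they own adjacent items. Each agent has \emph{targets}, which are sets of its own items, and each target has a positive integer \emph{order}. Call a class of instances \emph{succinct} if a fixed rule decodes each of its connected instances from a string of $N^7$ bits. All our instances are succinct: an agent owns at most $N^2$ items, and its targets are computed from its list of items.

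\begin{lemma}[\Trans]\label{lem:trans}
Consider a succinct class of instances in which every item has degree less than an integer $D$. Suppose that, for each $j$, each agent has at most $N^{4j}$ targets of order $j$, each of size at least $j\lambda^{3/2}D$. An independent set of items meeting every target can be found in $O(\lambda)$ rounds.
\end{lemma}

\begin{lemma}[\SC]\label{lem:sc}
A graph in which every node has a palette contained in $[c]$ and slack at least $s/2$ can be colored in $O(\lambda\log^3\Lambda)$ rounds.
\end{lemma}

\begin{lemma}[\GS]\label{lem:gs}
Let $H$ have maximum degree at most $\Lambda^3\Delta$. Suppose each node $y$ in a set $Y$ has a set $\Gamma_y$ of at most $\Delta$ neighbors spanning at least $\sigma\Delta^2$ non-edges. In $O(\lambda\log^2\Lambda)$ rounds, one can find a proper partial coloring of $H$ with colors from $B$ in which every $\Gamma_y$ has savings at least $s$.
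\end{lemma}

\subsection{Technical Introduction}\label{sec:tech}

\emph{Sampling without agreement.}
Give each identifier a fixed list of $\mathrm{poly}(N)$ random samples. Consider bad events that depend on $m$ nodes and have probability at most $N^{-12m}$. In any input, a few list entries meet all the bad combinations. Each node finds such entries for its own ball and bans them. Different nodes need not agree, because additional bans do no harm and the lists are long enough to survive all of them.

\emph{Guarantees for all subsets.}
The failure of one node is far too likely to be such an event. The failure of a fixed fraction of a node set is unlikely enough. We exclude it for all sets of radius $O(\log N)$, and ball carving, used only in the analysis, extends the guarantee to all sets. So one sampling step serves $O(\log N)$ iterations, whichever nodes remain in each.

\emph{Slack from few colors.}
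Rounding gives slack to only a constant fraction of the nodes, so it must be repeated. An early repetition might color all the neighbors of a node that is still waiting. We confine all repetitions to the small color set $B$. A node with many colored neighbors then has slack by the pigeonhole principle.

\emph{Put-aside sets with twins.}
With $\Delta+1-k$ colors, the nodes of a clique can be $k$ colors short. We put $k$ of its nodes aside, which leaves enough colors for the rest. To protect a put-aside node, we tie up to $k$ of its outside neighbors to \emph{twins} inside the clique. Such a neighbor either shares a color with its twin or is colored after the put-aside node.

\textbf{Organization of the paper.} Section~\ref{sec:main} derives Theorem~\ref{thm:det} from the subroutines, and Section~\ref{sec:sub} constructs them. Section~\ref{sec:ref} proves Theorem~\ref{thm:rand} and discusses limitations.

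\section{The Coloring Algorithm}\label{sec:main}

Algorithm~\ref{alg:main} gives the outline. Its terms are defined in the lemmas that follow.

\begin{algorithm}[H]
\caption{Coloring with $c=\Delta+1-k$ colors}\label{alg:main}
\begin{algorithmic}[1]
\STATE Contract each almost-clique to a loose or tight clique, giving $G'$.
\STATE Choose put-aside nodes, anchors and twins for the tight cliques, giving $H$.
\STATE \GS{} in $H$.
\STATE Color the loose cliques in $H$.
\STATE \SC{} in $H$ on the anchors in tight cliques. Return to $G'$.
\STATE Color the tight cliques, except for their put-aside nodes.
\STATE Color the put-aside nodes.
\STATE \SC{} on $V_0$.
\end{algorithmic}
\end{algorithm}

\paragraph{Contracting the almost-cliques}
We partition each almost-clique $A$ into independent sets, contract each set to a node, and add edges to make these nodes a clique $Q$. Call the resulting graph $G'$. A $c$-coloring of $G'$ gives one of $G$. The \emph{external degree} $e_v$ counts the neighbors of $v$ outside its own almost-clique or clique. A clique is \emph{loose} if $|Q|\le c-\beta\Delta$, and \emph{tight} otherwise.

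\begin{lemma}\label{lem:contract}
If every $G[A]$ is $c$-colorable, the partitions can be chosen in $O(1)$ rounds so that:
\begin{enumerate}
\item $(1-7\eps)\Delta\le|Q|\le c$, and each node of $Q$ has external degree at most $14\eps\Delta$.
\item If $Q$ is tight, all but $7\beta\Delta$ nodes $v\in A$ are \emph{regular}: $\{v\}$ is a part, and $e_v\le c-|Q|+k\le2\beta\Delta$ holds in $G$, and hence in $G'$.
\item In $G'$, each $y\in V_0$ has degree at most $(1-\sigma)\Delta$ or has at least $5\sigma\Delta^2$ non-edges in its neighborhood.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_0=\max(0,\lceil|A|-c+\beta\Delta\rceil)\le6\eps\Delta$. If $A$ has $\mu_0$ disjoint non-edges, we contract them and get a loose clique satisfying (1).

Otherwise take a maximum matching of non-edges in $A$. Its size $\mu$ is less than $\mu_0$, so $|A|-\mu>c-\beta\Delta$. Let $a_v\le12\eps\Delta$ be the number of non-edges of $A$ at $v$. The degree bound gives
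\begin{equation}\label{eq:ext}
0\le e_v\le c+k-|A|+a_v .
\end{equation}
The unmatched nodes form a clique of size at least $\Delta/2$. By averaging, one of them has $a_v\le48\eps\mu\le\mu/2$. Thus $|A|\le c+k+\mu/2$, and so $\mu<2(k+\beta\Delta)\le3\beta\Delta$.

Two unmatched nodes have at most two non-edges in total to any matched pair, since a third would give a larger matching. Hence all but at most one unmatched node have $a_v\le\mu$. If $|A|-\mu\le c$, we contract the matching, and \eqref{eq:ext} gives (2).

If $|A|-\mu>c$, then $\mu<2k$ and $c<|A|<c+2k$. Partition $A$ into exactly $c$ nonempty independent sets, with as many non-singleton parts as possible. Fewer than $4k$ nodes lie in non-singleton parts. A node $u$ in a part of size at least three is adjacent to every singleton, since otherwise we could move it. So $a_u<4k$ and $e_u<5k$, and its part has external degree below $20k^2$. Parts of size at most two have external degree at most $14\eps\Delta$, which proves (1). Every singleton with $a_v\le\mu$ has $e_v<k$ by \eqref{eq:ext}. At most $2\mu+1+4k$ nodes are not of this kind, which proves (2).

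For (3), let $y$ have degree more than $(1-\sigma)\Delta$ in $G'$. There are three cases.
\begin{itemize}
\item Fewer than $\eps^2\Delta/10$ neighbors of $y$ lie in cliques. By Lemma~\ref{lem:acd}(4), its neighbors in $V_0$ span at least $(\eps^2/4-\eps^2/10-\sigma)\Delta^2$ non-edges.
\item At least $\eps^2\Delta/10$ lie in cliques, with at most $\Delta/2$ in each. Each of them misses at least $\Delta/4$ other neighbors of $y$. This gives $\eps^2\Delta^2/80$ non-edges.
\item Some clique contains more than $\Delta/2$ of them. At least $\Delta/4$ of these are singletons of external degree at most $2\eps\Delta$. By Lemma~\ref{lem:acd}(3), each misses at least $\eps\Delta$ neighbors of $y$ outside that clique.
\end{itemize}
Each case gives at least $\eps^2\Delta^2/80=5\sigma\Delta^2$ non-edges.
\end{proof}

\paragraph{Put-aside nodes, anchors and twins}
We now work in $G'$. Each regular node $v$ of a tight clique fixes a set $X_v$ of $\min(k,e_v)$ external neighbors. Each tight clique $Q$ will choose a set $P_Q$ of $k$ regular nodes to \emph{put aside}. Let $X_Q=\bigcup_{v\in P_Q}X_v$, and call a node an \emph{anchor} if it belongs to some $X_Q$.

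Each $u\in X_Q$ will get a \emph{twin} in $Q$. This is a regular node that is not adjacent to $u$, not put aside, and not an anchor. So a clique contains at most $k^2$ twins.

\begin{lemma}\label{lem:twins}
With two calls to \Trans, these choices can be made so that:
\begin{enumerate}
\item[(a)] All twins are distinct. No edge between different cliques joins two put-aside nodes or two twins.
\item[(b)] Each anchor has at most $\Lambda^2$ twins.
\item[(c)] Each tight clique contains at most $\eps\Delta$ anchors.
\item[(d)] Each $y\in V_0$ is adjacent to at most $\sigma\Delta$ put-aside nodes and at most $\sigma\Delta$ twins.
\end{enumerate}
\end{lemma}

\begin{proof}
In both calls, each agent has a single target, of order one, consisting of all its items. It keeps one item of the output. To impose a \emph{quota} of $t\ge1$ on a set of $T$ items, split the set evenly into $\lfloor t\rfloor$ groups and make each group a clique. This adds less than $2T/t$ to their degrees.

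In the first call, each tight clique has $k$ agents. Each owns one item for every regular node of the clique, so at least $\Delta/2$ items. The edges between items are as follows.
\begin{itemize}
\item Join items that represent the same node, or adjacent nodes of different cliques. This contributes at most $k(2\beta\Delta+1)$ to a degree.
\item For each node $u$, put a quota of $\Lambda^2$ on the at most $k\Delta$ items $v$ with $u\in X_v$. An item is in at most $k$ such sets, so this contributes at most $2\Delta/\lambda^2$.
\item For each tight clique, put a quota of $\eps\Delta/k$ on the items $v$ for which $X_v$ meets it. At most $3\beta\Delta^2$ edges leave a tight clique, by Lemmas~\ref{lem:acd} and~\ref{lem:contract}. So this contributes at most $6k^3\beta\Delta/\eps$.
\item For each $y\in V_0$, put a quota of $\sigma\Delta$ on the items representing its neighbors. This contributes at most $4k\beta\Delta/\sigma$.
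\end{itemize}
The sum is below $3\Delta/\lambda^2$, so Lemma~\ref{lem:trans} applies. We obtain the sets $P_Q$, properties (b) and (c), and the parts of (a) and (d) on put-aside nodes.

In the second call, there is an agent for each pair $(Q,u)$ with $u\in X_Q$. Its items are the possible twins. The anchor $u$ misses at least $3\eps\Delta-7\beta\Delta$ regular nodes of $Q$. This follows from Lemma~\ref{lem:acd} if $u\in V_0$, and from Lemma~\ref{lem:contract}(1) otherwise. After removing anchors and put-aside nodes, at least $\eps\Delta$ items remain. We add edges of the first and last kinds above. A node is represented by at most $k^2$ items, so degrees are at most
\[
k^2(2\beta\Delta+1)+4k^2\beta\Delta/\sigma<\eps\Delta/\lambda^2 .
\]
Lemma~\ref{lem:trans} applies again.
\end{proof}

By (a), no anchor is put aside, and each anchor forms an independent set with its twins. Let $H$ be obtained from $G'$ by deleting the put-aside nodes and merging the twins of each anchor into it. Its maximum degree is at most $2\Delta(\Lambda^2+1)\le\Lambda^3\Delta$.

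Let $Y$ be the set of nodes of $V_0$ with degree above $(1-\sigma)\Delta$ in $G'$. For $y\in Y$, let $\Gamma_y$ consist of its neighbors in $G'$ that are neither put aside nor twins. They are distinct neighbors of $y$ in $H$.

\begin{lemma}\label{lem:survive}
Each $\Gamma_y$ spans at least $\sigma\Delta^2$ non-edges of $H$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:contract}(3) and~\ref{lem:twins}(d), it spans at least $3\sigma\Delta^2$ non-edges of $G'$. Suppose such a pair $u,z$ becomes an edge of $H$. Up to symmetry, a twin $w$ of $u$, in some clique $Q$, is adjacent to $z$ or to a twin of $z$.

If that edge leaves $Q$, there are at most $2\Lambda^2\beta\Delta$ choices of $z$ for each $u$. If it ends at a twin in $Q$, there are at most $\Lambda^2k^2$ choices of $z$ for each $u$. If it ends at $z\in Q$, there are at most $k^2$ choices of $u$ for each $z$. In total, at most $\Delta(2\Lambda^2\beta\Delta+2\Lambda^2k^2)\le\sigma\Delta^2$ non-edges are lost.
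\end{proof}

\paragraph{Coloring cliques}
We color all cliques at once by making each possible violation of Hall's condition a target.

\begin{lemma}\label{lem:cliques}
Consider disjoint cliques in which each node has fewer than $16\eps\Delta$ neighbors in the other cliques. Suppose that each clique has a size $m\in[c/2,c]$ and a color set $U\subseteq[c]$ with two properties: every palette is obtained from $U$ by removing at most $m/100$ colors, and all but $m/100$ palettes have size at least $m$. Then one call to \Trans{} colors all the cliques.
\end{lemma}

\begin{proof}
Fix a clique $Q$. Call a color \emph{common} if it is in at least $0.8m$ palettes. If there are more than $m$ common colors, keep $m$ of them and delete all other colors from the palettes. Let $C_0$ be the set of remaining common colors, and let $r=m-|C_0|\ge0$. Every palette now has at least $0.99m$ colors. All but $m/100$ palettes have at least $r$ colors outside $C_0$.

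The clique is an agent. Its items are the pairs $(v,x)$ with $v\in Q$ and $x$ in the palette of $v$. Items of different cliques are adjacent if their nodes are adjacent and their colors are equal. So we may take $D=\lceil16\eps\Delta\rceil$.

For each nonempty $S\subseteq Q$ and each $C\subseteq[c]$ with $|C|=|S|-1$, the items $(v,x)$ with $v\in S$ and $x\notin C$ form a target. By Hall's theorem, a set of items meeting all these targets contains an assignment of distinct colors to $Q$. If the set is independent, the assignments of different cliques do not conflict.

If $|S|\le0.9m$, give the target order $j=|S|$. Its size is at least $0.09mj$.

Otherwise let $a=m-|S|<0.1m$, $i=|C_0\setminus C|$ and $z=|C\setminus C_0|$. Since $|C|=|S|-1$, we have $r+i=a+z+1$. Let this number be the order $j$. The common colors contribute at least $0.7mi$ items. The other colors contribute at least
\[
\max(0,\,0.89mr-0.8mz)\ge\max(0,\,0.09mr-0.8mi)\ge0.045mr-0.4mi .
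\]
So the target has size at least $0.045mj$. It is determined by $Q\setminus S$, $C_0\setminus C$ and $C\setminus C_0$, each of size at most $j$.

In all, there are at most $c^{2j}+(c+1)^{3j}\le N^{4j}$ targets of order $j$. Each has size at least $j\Delta/50\ge j\lambda^{3/2}D$.
\end{proof}

\paragraph{The Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Steps 1--3 of Algorithm~\ref{alg:main} follow from Lemmas~\ref{lem:contract}--\ref{lem:survive} and Lemma~\ref{lem:gs}. Afterwards, only colors of $B$ are in use, and every $\Gamma_y$ has savings at least $s$.

\emph{Step 4.} A loose clique has between $c/2$ and $c-\beta\Delta$ uncolored nodes. Give them all the palette $[c]\setminus B$. In $H$, each has at most $14\eps\Delta+\Lambda^2(2\beta\Delta+k^2)<16\eps\Delta$ neighbors in other loose cliques, where the second term counts edges inherited from twins. Lemma~\ref{lem:cliques} applies.

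\emph{Step 5.} Let $u$ be an uncolored anchor in a tight clique. In $H$ it represents at most $\Lambda^2+1$ nodes of $G'$, all in tight cliques. Each of these has at most $14\eps\Delta$ external neighbors, and its clique has at most $\eps\Delta+k^2$ anchors and twins. The other nodes of its clique take no part in this step, and any colors on them are from $B$. So $u$ has slack at least $c-\beta\Delta-16\eps\Delta(\Lambda^2+1)\ge\Delta/2$, and Lemma~\ref{lem:sc} applies.

We now copy the color of every colored anchor to its twins. This gives a proper partial coloring of $G'$. All uncolored anchors lie in $V_0$, and we treat their twins as ordinary nodes from now on.

\emph{Step 6.} Suppose a tight clique $Q$ has $j$ colored nodes. Then $j\le\beta\Delta+\eps\Delta+k^2$, and $m=|Q|-j-k\ge c/2$ nodes take part in this step. Let $U$ be the $c-j$ colors absent from $Q$. Each palette misses at most $14\eps\Delta$ colors of $U$. A regular node has a palette of size at least $(c-j)-(c-|Q|+k)=m$. Lemma~\ref{lem:cliques} applies.

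\emph{Step 7.} Put-aside nodes of different cliques are non-adjacent, so each clique can color its own greedily. Consider $v\in P_Q$. The rest of $Q$ uses at most $|Q|-1$ colors. Each node of $X_v$ is uncolored or has the color of its twin in $Q$. At most $c-|Q|$ external neighbors of $v$ lie outside $X_v$. So at most $c-1$ colors are forbidden for $v$.

\emph{Step 8.} An uncolored node of $Y$ has slack at least $c-\Delta+s\ge s/2$. Any other uncolored node of $V_0$ has slack at least $c-(1-\sigma)\Delta\ge s/2$. Lemma~\ref{lem:sc} completes the coloring.

There are $O(1)$ subroutine calls, so the total time is $O(\lambda\log^3\Lambda)$.
\end{proof}

\section{Deterministic Implementation of the Subroutines}\label{sec:sub}

\subsection{Choosing samples}

Consider a succinct class of instances, each on a graph of at most $N$ agents. Each agent has a finite rational distribution of \emph{values}. Probabilities refer to independent values. An event on a set $S$ of agents depends only on their values, and is specified by the input within distance $O(1)$ of $S$. Each agent may also have up to $2^N$ \emph{tests}, each of which its random value passes with probability at least $1/2$.

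\begin{lemma}\label{lem:select}
Suppose every nonempty set $S$ contained in a ball of radius $R\ge1$ has an event $\mathcal B_S$ of probability at most $N^{-12|S|}$. In $O(R)$ deterministic rounds, each agent can compute a nonempty set of \emph{allowed} values such that no $\mathcal B_S$ occurs for any choice of allowed values. Moreover, each test is passed by some allowed value.
\end{lemma}

\begin{proof}
Let $M=16N^8$. Consider a table with one row for each possible identifier and $M$ columns. Each cell holds an independent uniform seed, from a finite set that suffices to generate all the distributions in the class. In a given instance, the cells in an agent's row give $M$ independent values for that agent.

Fix an instance. A \emph{violation} consists of a set $S$ and one cell for each agent of $S$, such that their values make $\mathcal B_S$ occur. A family of cell-disjoint potential violations with $m$ cells in total can be encoded by listing the cells and marking where each violation ends. So there are at most $(2NM)^m$ such families. By independence, each consists of actual violations with probability at most $N^{-12m}$. The probability that this happens for some $m\ge N^7$ is at most
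\[
\sum_{m\ge N^7}(32N^{-3})^m\le2\cdot4^{-N^7}.
\]
Also, fewer than $M/4$ cells of a row pass a given test with probability at most $e^{-M/16}$.

Take a union bound over the $2^{N^7}$ instances, and over their agents and tests. It shows that some table has neither defect in any instance. All agents compute the lexicographically first such table, without communication.

Each agent $x$ now learns the input within distance $R+O(1)$. It finds a maximal cell-disjoint family of violations with $S\subseteq\Ball(x,R)$ and \emph{bans} their cells. By maximality, every violation contains a banned cell. Fewer than $N\cdot N^7=M/16$ cells are banned overall. We allow the values of the cells that are not banned.
\end{proof}

A \emph{failure rule} says, for each set $W$ of agents and each $a\in W$, whether $a$ \emph{fails in} $W$. The answer may depend only on the set $W\cap\Gamma[a]$ and on the inputs and values of its members.

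\begin{lemma}\label{lem:hered}
Let $K\ge1$. Suppose that, for all $T\subseteq W$, the probability that all agents of $T$ fail in $W$ is at most $N^{-30K|T|}$. In $O(\lambda)$ rounds, one can compute allowed values such that, for every choice of them and every $W$, at most $|W|/K$ agents fail in $W$.

Each test is passed by an allowed value. We may also exclude, for each agent $y$, one event on a nonempty set $S\subseteq\Gamma(y)$ that has probability at most $N^{-14|S|}$.
\end{lemma}

\begin{proof}
The probability that at least $|S|/(2K)$ agents of $S$ fail in $S$ is at most $2^{|S|}N^{-15|S|}$. Let $\mathcal B_S$ be the union of this event and the at most $N$ additional events on $S$. Apply Lemma~\ref{lem:select} with $R=2\lambda+1$.

Fix allowed values and a set $W$. Start with the set $T$ of agents that fail in $W$, and repeat the following until $T$ is empty. Pick $x\in T$ and the least $i\ge0$ with
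\[
|T\cap\Ball(x,2i+2)|\le2\,|T\cap\Ball(x,2i)| .
\]
Then $i\le\lambda$. Record the piece $T'=T\cap\Ball(x,2i)$, and remove $\Ball(x,2i+2)$ from $T$.

The pieces contain at least half of the failing agents, and their pairwise distances are at least three. So the sets $S=W\cap\Gamma[T']$ are disjoint. Each lies in a ball of radius $R$, and all of $T'$ fails in $S$. Since $\mathcal B_S$ does not occur, $|T'|<|S|/(2K)$. Summing over the pieces proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trans}}

Sample each item independently with probability $\rho=1/(12D)$. An item is \emph{isolated} if it is sampled and none of its neighbors is. It is \emph{free} if its closed neighborhood contains no sampled item.

\begin{lemma}\label{lem:iso}
Let $E$ be a set of items in a graph of maximum degree less than $D$. The probability that fewer than half of the items of $E$ are free is at most $2^{-|E|/(2D)}$. The probability that $E$ has no isolated item is at most $3\cdot2^{-|E|/(96D)}$.
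\end{lemma}

\begin{proof}
The number of items of $E$ that are not free is at most the sum of $|\Gamma[z]\cap E|$ over sampled $z$. This sum has independent terms in $[0,D]$ and mean at most $|E|/12$. Lemma~\ref{lem:chernoff} gives the first claim.

Let $\mathcal A$ be the set of outcomes in which $E$ has no isolated item and at least $|E|/2$ free items. Let $h=\lfloor|E|/(96D)\rfloor$. It suffices to show $\Pr[\mathcal A]\le2^{-h}$, and we may assume $h\ge1$.

In each outcome of $\mathcal A$, the free items of $E$ contain at least $(|E|/2-hD)^h/h!\ge(24D)^h$ independent sets of size $h$. Adding one to the sample multiplies the probability of the outcome by at least $\rho^h$. The added set can be recovered, since it is exactly the set of isolated items of $E$ in the new outcome. So all the new outcomes are distinct, and $\Pr[\mathcal A]\cdot(24D\rho)^h\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trans}]
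For later use, we assume only that targets have half the stated size. The value of an agent is the sample of its items. It fails in $W$ if one of its targets has no item that is isolated among the items owned by $W$.

If all of $T\ne\emptyset$ fails in $W$, we can pick one target for each agent of $T$ so that their disjoint union has no such item. By Lemma~\ref{lem:iso} and a union bound, this has probability at most
\[
3\Big(\sum_{j\ge1}N^{4j}\,2^{-j\lambda^{3/2}/192}\Big)^{|T|}\le N^{-60|T|}.
\]
Apply Lemma~\ref{lem:hered} with $K=2$, and fix any allowed values.

Let $W_0$ be the set of all agents, and let $W_{i+1}$ be the set of agents that fail in $W_i$. Each set is at most half as large as the previous one, so $W_{\lambda+1}$ is empty. An agent of $W_i\setminus W_{i+1}$ outputs its items that are isolated among those owned by $W_i$. They meet all its targets. If two output items were adjacent, the owner with the smaller or equal index would not have found its item isolated.
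\end{proof}

\subsection{Proof of Lemma~\ref{lem:sc}}

We use the rounding method of \cite{GK21,FGGKR23} for polynomials of degree four. The proof is in Appendix~\ref{app:missing}. We write $U(p)$ for the value of $U$ when all variables equal $p$.

\begin{lemma}\label{lem:round}
Let $U$ and $C$ be multilinear polynomials of degree at most four with nonnegative coefficients. Suppose the variables of each term are held by nodes at constant distance that know the term. Let $p=2^{-h}$ for an integer $h\ge1$, and suppose $C(p)\le U(p)/2$. In $O(h^2+h\log^*N)$ deterministic rounds, one can find a $0/1$ assignment $x$ with $U(x)-C(x)\ge U(p)/3$.
\end{lemma}

Sampling lets us use this lemma with $h=O(\log\Lambda)$ instead of $h=\Theta(\log\Delta)$. Consider a graph of maximum degree at most $D$. The value of a node is a sequence of $\ell$ independent uniform \emph{draws} from its own set of at least $b$ colors. For $\alpha\in(0,1)$, let $\theta=24\ell D/(\alpha b)$. A draw of $v$ is \emph{heavy in $W$} if more than $\theta$ draws of neighbors of $v$ in $W$ are equal to it. A node fails in $W$ if more than $\alpha\ell$ of its draws are heavy in $W$.

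\begin{lemma}\label{lem:heavy}
If $\ell\ge62K\lambda/\alpha$, this failure rule satisfies the hypothesis of Lemma~\ref{lem:hered}.
\end{lemma}

\begin{proof}
A heavy draw is matched by more than $\theta/2$ draws of neighbors with smaller identifiers, or by more than $\theta/2$ with larger identifiers. If all of $T\ne\emptyset$ fails, one of these two kinds accounts for at least $\alpha\ell|T|/2$ draws of $T$.

For the first kind, expose the draws in increasing order of identifier. When a node draws, at most $2D\ell/\theta=\alpha b/12$ colors are matched that often. So each draw is of this kind with conditional probability at most $\alpha/12$. The second kind is symmetric. By Lemma~\ref{lem:chernoff}, all of $T$ fails with probability at most $2\cdot2^{-\alpha\ell|T|/2}\le N^{-30K|T|}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sc}]
We run stages for $D=c,c/2,c/4,\dots$. At the start of stage $D$, all palettes have size at most $D$, so all uncolored degrees are below $D$. A node is \emph{active} while it is uncolored and its palette is larger than $D/2$. The stage will leave no node active. Palettes of uncolored nodes never fall below $s/2$, so $O(\log\Lambda)$ stages suffice.

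At the start of a stage, apply Lemmas~\ref{lem:hered} and~\ref{lem:heavy} to the active nodes, with draws from their palettes. Use $b=D/2$, $\alpha=1/4$, $K=2$ and $\ell=500\lambda$, so that $\theta=192\ell$. For each set containing at least half of a node's palette, include the test that at least $\ell/2$ draws lie in it.

Now repeat the following, where $W$ is the current set of active nodes. Each of them has retained at least half of its palette, so it can pick an allowed value that passes the test for its current palette. Call a draw \emph{eligible} if it lies in that palette and is not heavy in $W$. At least half of the nodes of $W$ have at least $\ell/4$ eligible draws. The \emph{rivals} of an eligible draw are the other eligible draws of its node and the equal eligible draws of its neighbors. There are at most $2\theta$ of them.

Take a variable $x_d$ for each eligible draw $d$, and set
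\[
U=\sum_dx_d,\qquad C=\sum_d\ \sum_{d'\text{ rival of }d}x_dx_{d'} .
\]
Apply Lemma~\ref{lem:round} with $1/(8\theta)<p\le1/(4\theta)$. A draw \emph{wins} if its variable is $1$ and those of its rivals are $0$. Its node then takes that color, which keeps the coloring proper. There are at least $U(x)-C(x)\ge p\ell|W|/24=\Omega(|W|)$ winning draws, and at most one at each node.

So a stage needs $O(\lambda)$ repetitions of $O(\log^2\lambda)$ rounds each.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gs}}\label{sec:gs}

Let $t=24\lambda$ and $b=\lfloor\beta\Delta/(t+2)\rfloor\ge s$. Fix disjoint blocks $B_0,\dots,B_t\subseteq B$ of $b$ colors each. For use in Section~\ref{sec:ref}, we allow an initial proper partial coloring with colors from $B_0$.

Every node draws from $[b]$. We take $D=\Lambda^3\Delta$, $\alpha=\beta$, $K=\lceil8/\beta\rceil$ and $\ell=\lceil62K\lambda/\beta\rceil$. Then $\ell\ge\Lambda^{24}$, $\ell=O(\Lambda^{25})$ and $\theta=O(\Lambda^{53})$. A \emph{pair} for $y$ consists of two equal draws at the two ends of a non-edge in $\Gamma_y$.

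\begin{lemma}\label{lem:pairs}
Except with probability $N^{-14\Delta}$, a pair for $y$ remains after removing any set of at most $\sigma^2\ell\Delta$ draws.
\end{lemma}

\begin{proof}
Split $\Gamma_y$ into a left and a right side with at least $\sigma\Delta^2/2$ non-edges between them. Let $L$ be the set of left nodes with at least $\sigma\Delta/4$ non-neighbors on the right. Then $|L|\ge\sigma\Delta/4$.

Let $z=\sigma\ell\Delta/8$, and fix the positions of the removed draws. At least $z$ draws remain on $L$. For each $u\in L$, at least $z$ remain on its right non-neighbors, and these take at most $b/2$ distinct values with probability at most $2^{b-z}$. Condition on right draws for which this happens for no $u$. Then each remaining draw on $L$ completes a pair independently with probability at least $1/2$.

So no pair remains with probability at most $(\Delta2^b+1)2^{-z}\le2^{-3z/4}$. There are at most $(e/\sigma^2)^{\sigma^2\ell\Delta}\le2^{z/4}$ sets of positions, and $2^{-z/2}\le N^{-14\Delta}$.
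\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gs}]
Apply Lemmas~\ref{lem:hered} and~\ref{lem:heavy}, also excluding the exceptional events of Lemma~\ref{lem:pairs}. Fix any allowed values. We run batches $i=1,\dots,t$, and in batch $i$ we read the draws as colors of $B_i$.

Before each batch, remove from $Y$ the nodes whose sets already have savings $s$. For each remaining $y$, fewer than $(t+1)b+s\le\beta\Delta$ nodes of $\Gamma_y$ are colored. We show that a batch serves at least $|Y|/24$ nodes. Since $(23/24)^t<1/N$, this suffices.

\emph{Finding pairs.} Let $w_u=|\{y\in Y:u\in\Gamma_y\}|$, and ignore nodes with $w_u=0$. Let $W_j=\{u:w_u\ge2^j\}$ and $j(u)=\lfloor\log w_u\rfloor$. Call $u$ \emph{crowded} if it fails in $W_{j(u)}$. Then
\[
\sum_{u\text{ crowded}}w_u\le\sum_{j\ge0}2^{j+1}\frac{|W_j|}K\le\frac4K\sum_uw_u\le\frac{\beta\Delta|Y|}2 .
\]
Let $Y'$ be the set of $y\in Y$ for which $\Gamma_y$ has at most $\beta\Delta$ crowded nodes. It follows that $|Y'|\ge|Y|/2$.

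A draw of $u$ is \emph{eligible} if $u$ is uncolored and the draw is not heavy in $W_{j(u)}$. For $y\in Y'$, at most $3\beta\ell\Delta=\sigma^2\ell\Delta/2$ draws on $\Gamma_y$ are ineligible. By Lemma~\ref{lem:pairs}, $y$ can greedily choose $J=\lfloor\sigma^2\ell\Delta/4\rfloor$ disjoint pairs of eligible draws.

The \emph{rivals} of an eligible draw of $u$ are the other eligible draws of $u$ and the equal eligible draws of its neighbors in $W_{j(u)}$. There are at most $2\theta$. The two draws of a pair are not rivals. We define winning as before, and a node with a winning draw takes that color. Of two equal eligible draws at adjacent nodes, at least one is a rival of the other. Since $B_i$ has not been used before, the coloring stays proper.

\emph{Rounding.} Choose a power of two $p$ with $1/(32\theta)<p\le1/(16\theta)$, and let $\mu=Jp^2$. Then $\mu=\Omega(\Delta/\Lambda^{94})$, so $\mu\ge6s$. For a pair $\pi=\{d,d'\}$, write $x_\pi=x_dx_{d'}$. Summing over the pairs chosen by $y$, define
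\[
U_y=\sum_\pi x_\pi,\qquad
C_y=\sum_\pi\sum_{d\in\pi}\ \sum_{d''\text{ rival of }d}x_\pi x_{d''}+\frac1{2\mu}\sum_{\{\pi,\pi'\}:\,\pi\ne\pi'}x_\pi x_{\pi'} .
\]
We have $U_y(p)=\mu$ and $C_y(p)\le4\theta p\mu+\mu/4\le\mu/2$. In $O(\log^2\Lambda)$ rounds, Lemma~\ref{lem:round} gives an assignment in which $U_y-C_y$ has average at least $\mu/3$ over $Y'$.

For any $0/1$ assignment, $U_y-C_y\le U_y-U_y(U_y-1)/(4\mu)\le2\mu$. So at least $|Y'|/12$ nodes have $U_y-C_y\ge\mu/6\ge s$. Such a node has at least $s$ pairs in which both draws win. These pairs are on disjoint nodes, since a node has at most one winning draw. Hence $\Gamma_y$ has savings at least $s$.
\end{proof}

\section{Refinements}\label{sec:ref}

\subsection{The Randomized Algorithm}

We prove Theorem~\ref{thm:rand}. If $\Delta\ge\log^{51}n$, the $O(\log^*n)$-round algorithm of \cite{FHJM26} applies, since $k\le\Delta^{1/101}$. So assume $\Delta<\log^{51}n$, and set $N=\lceil\log n\rceil^{1000}$. Then $\lambda=O(\log\log n)$, and $\Delta\ge\Lambda^{100}$ for large $n$.

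Section~\ref{sec:main} uses the bound on component sizes only through the three subroutines. So it is enough to give each of them a randomized first phase that leaves components of size at most $N$. They run on graphs of at most $n$ nodes or agents, whose closed neighborhoods have size at most $d=\Delta^3$. We use the shattering argument of \cite{BEPS16}.

\begin{lemma}\label{lem:shatter}
Let $F$ be a random set of nodes in such a graph. Suppose $\Pr[T\subseteq F]\le N^{-2|T|}$ for every set $T$ with pairwise distances at least five. Then, w.h.p., the subgraph induced by $\Gamma[F]$ has components of size at most $N$.
\end{lemma}

\begin{proof}
Let $m=\lceil\log n\rceil$, so that $d^5m\le N$. A larger component has more than $d^4m$ nodes of $F$, and these are connected in the third power of the graph. Greedily, we find $m$ of them that have pairwise distances at least five and are connected in the seventh power. There are at most $n(4d^7)^m$ such sets in the graph, and $n(4d^7N^{-2})^m=n^{-\omega(1)}$.
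\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
\emph{\Trans.} Sample the items with probability $\rho$. Let $F$ be the set of agents having a target with no isolated item, or a target in which fewer than half of the items are free. By Lemma~\ref{lem:iso}, an agent is in $F$ with probability at most $N^{-2}$. This event depends only on its closed neighborhood.

Agents outside $\Gamma[F]$ output their isolated items. The others discard their items that are adjacent to an output item. Agents in $F$ discard nothing, and those in $\Gamma[F]\setminus F$ keep at least half of each target. The proof of Lemma~\ref{lem:trans} allows for this, and marking the discarded items keeps the instances succinct.

\emph{\SC.} Repeat the following $5\lambda$ times. With probability $1/2$, each uncolored node proposes a uniform color from its palette. It takes the color if no neighbor proposes it. Given the past, it succeeds with probability at least $1/4$, and these events are independent for nodes at pairwise distances at least three.

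Since $(3/4)^{5\lambda}\le N^{-2}$, Lemma~\ref{lem:shatter} applies to the set $F$ of uncolored nodes. Their slack has not decreased.

\emph{\GS.} Each node proposes each color of $B_0$ independently with probability $1/D$, where $D=\Lambda^3\Delta$. It takes the smallest color, if any, that it proposes and no neighbor proposes.

Fix $y$, and expose the colors in increasing order. While the savings of $\Gamma_y$ is below $s$, it has fewer than $2b$ colored nodes. So its uncolored nodes span at least $\sigma\Delta^2/2$ non-edges. For each such non-edge $\{u,w\}$, consider the event that $u$ and $w$ are exactly the nodes of $\Gamma_y\cup\Gamma(u)\cup\Gamma(w)$ that propose the next color. These events are disjoint, and each has probability at least $1/(64D^2)$. So the next color increases the savings with probability at least $\sigma/(128\Lambda^6)$.

Now $b\sigma/(128\Lambda^6)=\Omega(\Delta/\Lambda^{25})$, which exceeds both $2s$ and $16\lambda$. By Lemma~\ref{lem:chernoff}, the savings stays below $s$ with probability at most $N^{-2}$. This event depends only on nodes within distance two of $y$. Let $F$ be the set of nodes for which it occurs, and run Section~\ref{sec:gs} on $\Gamma[F]$ with $Y=F$.

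Each first phase takes $O(\lambda)$ rounds. By Lemma~\ref{lem:shatter}, the deterministic subroutine then finishes each component in parallel. The total is $O(\lambda\log^3\Lambda)$ rounds.
\end{proof}

\subsection{Limitations}

The table of Lemma~\ref{lem:select} is found by exhaustive search, and nodes collect large neighborhoods. We therefore claim nothing for bounded messages or efficient computation. Lemma~\ref{lem:gs} needs a small color set shared by all nodes, so we do not obtain a list version. Finally, the bounds are nearly optimal only in the worst case over the stated degrees. Theorem~\ref{thm:det} does not improve as $\Delta$ grows, while the lower bound $\Omega(\log_\Delta n)$ decreases.

\appendix

\section{Concentration Bounds}

\begin{lemma}[Chernoff bounds]\label{lem:chernoff}
If $Z$ is a sum of independent variables in $[0,D]$ and $t\ge6\,\mathbb E[Z]$, then $\Pr[Z\ge t]\le2^{-t/D}$. If $Z$ is binomial, then $\Pr[Z\le\mathbb E[Z]/2]\le e^{-\mathbb E[Z]/8}$.
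\end{lemma}

By stochastic domination, the binomial upper tail bound also applies to indicators whose probabilities, given the past, are at most the binomial parameter. The lower tail bound applies when they are at least that parameter.

\section{Missing Proofs}\label{app:missing}

\begin{proof}[Proof of Lemma~\ref{lem:acd}]
Call $v$ \emph{dense} if $\Gamma(v)$ spans more than $\binom\Delta2-\eps^2\Delta^2/4$ edges. For dense $v$, let
\[
L_v=\{u:|\Gamma(u)\cap\Gamma(v)|\ge(1-\eps)\Delta\}.
\]
If $|\Gamma(v)\cap L_v|<(1-\eps)\Delta$, the degrees in $G[\Gamma(v)]$ would sum to at most $\Delta(\Delta-1)-\eps\Delta(\eps\Delta-1)$, contradicting density. So $|\Gamma(v)\cap L_v|\ge(1-\eps)\Delta$, and each $u\in L_v$ has at least $(1-2\eps)\Delta$ neighbors in $L_v$. Counting edges at $\Gamma(v)$ gives $|L_v|\le\Delta/(1-\eps)\le(1+2\eps)\Delta$.

If $L_v$ and $L_w$ share a node, they share at least $(1-4\eps)\Delta$ of its neighbors. Hence intersection of these sets is an equivalence relation on the dense nodes. Equivalent nodes are within distance four. For each class, let $L=L_v$ for its node $v$ of least identifier, and let
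\[
A=\{u:|\Gamma(u)\cap L|\ge(1-7\eps)\Delta\}\supseteq L .
\]
The sets $L$ are disjoint, so the sets $A$ are too. At most $2\eps\Delta|L|$ edges leave $L$, so $|A\setminus L|\le3\eps\Delta$. This gives (1)--(3).

Any $w$ in the class has $|L_w\setminus L|\le6\eps\Delta$, and therefore lies in $A$. So the remaining nodes, which form $V_0$, are not dense.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We use \cite[Lemma 2.3]{GK21} in the following form. Given nonnegative edge weights, a proper $q$-coloring and an integer $g\ge1$, one can compute in $O(g+\log^*q)$ deterministic rounds a $g$-coloring whose monochromatic edges carry at most a $2/g$ fraction of the weight.

Let $\delta=1/(10h)$ and $\Phi_i=(1-\delta)^iU-(1+\delta)^iC$. Start with all variables equal to $p$. For $i=h,\dots,1$, we replace the current assignment $x$ by an assignment $x'$ in which each variable is doubled or set to zero.

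Give each term of $\Phi_{i-1}$ a weight equal to its absolute value at $x$, keeping the terms from $U$ and $C$ separate. The total weight is $w=(1-\delta)^{i-1}U(x)+(1+\delta)^{i-1}C(x)$. Add the weight of each term to the at most six pairs of its variables. Using identifiers as the proper coloring, color the variables with $O(h)$ colors so that terms with two equally colored variables weigh at most $\delta w/16$. Set those terms aside.

The sum of the remaining terms is affine in the variables of any one color. We process the colors in turn, and each variable is doubled or set to zero, whichever does not decrease this sum. A term set aside changes by at most 15 times its weight. Hence
\[
\Phi_{i-1}(x')\ge\Phi_{i-1}(x)-\delta w=\Phi_i(x).
\]
After $h$ steps the assignment is integral, and $U(x)-C(x)\ge\Phi_h(p)\ge(0.9-e^{0.1}/2)\,U(p)\ge U(p)/3$.
\end{proof}

\end{document}
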